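# A square root law for the degree of distance reducing Markov bases

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

We ask how large the moves of a Markov basis must be if they are to reduce the 1-norm between any two states of a fiber. Consider a model with $r$ degrees of freedom, in which the sufficient statistic determines the sample size and the moves of degree at most $d$ connect all fibers. Its Graver basis is 1-norm reducing, but may have degree $d^r$. We show that degree $c_r\,d^{\lceil r/2\rceil}$ always suffices, even for strong reduction, where $c_r$ depends only on $r$. For every $r$ we construct models showing that this exponent cannot be lowered. We also give Markov bases of degree two which need exponentially many steps to reduce the 1-norm.

## 1 Introduction

A Markov basis connects every fiber of a discrete exponential family (Diaconis and Sturmfels (1998)). Takemura and Aoki (2004) call it 1-norm reducing if any two distinct states of a fiber can be brought closer by a single move. They call it strongly 1-norm reducing if this can be done from each of the two states. Under either condition the diameter of a fiber is at most linear in the sample size. They proved that the Graver basis is strongly 1-norm reducing, and they asked how many steps a general Markov basis needs in order to reduce the 1-norm.

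Later work has mainly concerned the recognition of distance reducing bases. Clarke and Kosta (2024) treat several classes of monomial curves, and Clarke, Kosta and Milner (2026) treat complete intersections arising from graphs. As far as we know, the published general bounds on the degree needed for 1-norm reduction are those for the whole Graver basis, which are linear in a determinant (Theorem 4.7 of Sturmfels (1996)). Tatakis and Thoma (2019) show that the Graver basis can greatly exceed a minimal Markov basis in degree and in size. Their results do not tell how much of this excess is needed for distance reduction.

In this paper we determine the order of the worst case degree for each fixed number $r$ of degrees of freedom. We assume throughout that the sufficient statistic determines the sample size. Let $\delta$ and $\delta_s$ be the smallest possible degrees of a 1-norm reducing and of a strongly 1-norm reducing Markov basis. We prove that for all $r\ge1$ and $d\ge2$,

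$$
\tfrac12\,d^{\lceil r/2\rceil}\;<\;\max\delta\;\le\;\max\delta_s\;\le\;2^r\,r\,(rd)^{\lceil r/2\rceil}, \tag{1}
$$

where the maxima are over models with $r$ degrees of freedom and a Markov basis of degree at most $d$. The corresponding maximum for the Graver basis lies between $d^r$ and $(rd)^r$.

A second bound has no exponential constant. If there are $m$ cells and the lattice of moves has determinant $D$, then

$$
\delta_s\le\sqrt{3mdD}. \tag{2}
$$

For each $d\ge 2$ we give examples attaining (2) within a factor $6m^{3/4}$, with $\delta$ exponential in $m$.

Section 2 fixes the notation and derives two rounding lemmas from classical theorems. The upper bounds are proved in Section 3. Section 4 contains the matching examples, lower bounds on the number of moves and on the number of steps, and some open questions.

## 2 Preliminaries on moves and lattices

### 2.1 Notations

Let $A$ be a non-negative integer matrix with $m$ columns, indexed by the *cells*. We assume that $(1,\dots,1)$ lies in its row space. A *fiber* is a set $\{x\in\mathbb N^m\mid Ax=t\}$, and its elements are *states*. A *move* is an element of the lattice $L=\{z\in\mathbb Z^m\mid Az=0\}$. Let $V$ be the real span of $L$, let $r=\dim V\ge1$, and let $D$ be the Euclidean volume of $V/L$.

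We write $|v|$ for the 1-norm of $v$, and $v^+,v^-$ for its positive and negative parts. For a set $J$ of cells put $v(J)=\sum_{i\in J}v_i$. The entries of $v\in V$ sum to zero, so

$$
\deg v:=|v^+|=|v|/2=\max_J|v(J)|
$$

is a norm on $V$. The degree of a set of moves is the largest degree of its elements.

A move $z$ is *applicable* to $x$ if $z^-\le x$. A finite set $\mathcal B$ of moves is a *Markov basis* if any two states of a fiber are joined by a path in that fiber with steps in $\pm\mathcal B$. **In Sections 2 and 3, $\mathcal B$ is a Markov basis of degree at most $d$.** Note that $\mathcal B$ spans $V$.

A sum of vectors is *conformal* if no two summands have opposite signs in any cell. A non-zero move is *primitive* if it is not a conformal sum of two non-zero moves. The primitive moves form the *Graver basis*. Every move is a conformal sum of primitive moves. If a conformal sum is applicable to $x$, then so is each summand.

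A set of moves is *1-norm reducing* if, for any distinct $x,y$ in a fiber, one of its elements can be applied with some sign to $x$ or to $y$ so that $|x-y|$ decreases. It is *strongly 1-norm reducing* if this is possible both at $x$ and at $y$. A finite set with either property is a Markov basis. Let $\delta\le\delta_s$ be the least degrees of such sets.

We call $(x,y)$ a *separated pair* if $x,y$ are distinct states of one fiber $\mathcal F$ and have disjoint supports. For a separated pair we always write $T=\operatorname{supp}(y)$, and we define

$$
\mu(x,y)=\min\{\deg(p-x)\mid p\in\mathcal F,\ p(T)>0\}.
$$

The next lemma is implicit in Takemura and Aoki (2004). See also Proposition 2.5 of Clarke, Kosta and Milner (2026).

**Lemma 1** *For a separated pair and $p\in\mathcal F$, we have $|p-y|<|x-y|$ if and only if $p(T)>0$. If $\mu(x,y)\le M$ for all separated pairs, then the primitive moves of degree at most $M$ are strongly 1-norm reducing.*

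**Proof.** The first claim follows from $|p-y|=2|y|-2\sum_i\min(p_i,y_i)$.

Given two distinct states of a fiber, subtract their coordinatewise minimum to obtain a separated pair $(x,y)$. Let $p$ attain $\mu(x,y)$. In a conformal decomposition of $p-x$ into primitive moves, some summand is positive at a cell of $T$. This summand is applicable to $x$, has degree at most $M$, and reduces the distance. The same argument applies to $(y,x)$. Q.E.D.

### 2.2 Rounding to moves

We use three classical theorems.

* *Dirichlet's theorem.* Given real numbers $\theta_1,\dots,\theta_j$ and an integer $Q\ge1$, there is an integer $q$ with $1\le q\le Q^j$ such that each $q\theta_i$ is at distance less than $1/Q$ from an integer.
* *Minkowski's theorem* (Cassels (1959)). A convex subset of $V$ which is symmetric about $0$ and has volume greater than $2^rD$ contains a non-zero element of $L$.
* *Vaaler's theorem* (Vaaler (1979)). Every $j$-dimensional linear subspace of $\mathbb R^m$ meets the cube $(-1,1)^m$ in a set of $j$-dimensional volume at least $2^j$.

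We also use the following observation.

($*$) *Let $z$ be primitive, $W=\operatorname{supp}(z^+)$ and $0<\theta<1$. No move $u$ satisfies both $u(W)=\theta\deg z$ and $|u_i-\theta z_i|<1$ for all $i$.*

Indeed each $u_i$ would lie between $0$ and $z_i$, with $u\ne0,z$. Then $z=u+(z-u)$ would be a conformal sum of non-zero moves.

**Lemma 2** *Let $U$ be the real span of $j\le r$ moves of degree at most $d$. For each $v\in U$ there are an integer $q$ with $1\le q\le(rd)^j$ and a move $u$ with $\deg(u-qv)<1$. Moreover, every primitive move in $U$ has degree at most $(rd)^j$.*

**Proof.** Apply Dirichlet's theorem with $Q=rd$ to the coefficients of $v$, and round the coefficients of $qv$ to obtain $u$. This proves the first claim.

For a primitive $z\in U$ take $v=z/\deg z$. Then $|u(W)-q|<1$, so $u(W)=q$. By ($*$) we cannot have $q<\deg z$. Q.E.D.

The next lemma combines the theorems of Minkowski and Vaaler in the manner of Bombieri and Vaaler (1983). Let $J_1,\dots,J_s$ be disjoint sets of cells. Let $\Gamma$ be the Gram matrix of the linear forms $v\mapsto v(J_l)$ on the Euclidean space $V$, and put $\omega=\sqrt{\det\Gamma}$.

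**Lemma 3** *Let $v_1,\dots,v_s\in V$ and $\Delta=|\det(v_j(J_l))|$. Let $C\subset\mathbb R^s$ be a bounded open convex set, symmetric about $0$, with $\Delta\operatorname{vol}(C)>2^s\omega D$. Then there are a non-zero $\theta\in C$ and a move $u$ such that $w=\sum_j\theta_jv_j$ satisfies*

$$
u(J_l)=w(J_l)\quad(1\le l\le s),\qquad |u_i-w_i|<1\quad\text{for every cell } i .
$$

**Proof.** Let $V_0\subset V$ be the common kernel of the $s$ forms. Since $\Delta\ne0$, it has dimension $r-s$. Consider the symmetric convex set

$$
K=\Big\{\sum_j\theta_jv_j+\varepsilon\ \Big|\ \theta\in C,\ \varepsilon\in V_0\cap(-1,1)^m\Big\}.
$$

Its orthogonal projection along $V_0$ has volume $\Delta\operatorname{vol}(C)/\omega$. Each non-empty section parallel to $V_0$ has volume at least $2^{r-s}$ by Vaaler's theorem. Hence $\operatorname{vol}(K)>2^rD$, and $K$ contains a non-zero move $u$. Its coefficient vector $\theta$ is non-zero because $u\notin(-1,1)^m$. Q.E.D.

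By Hadamard's inequality, $\omega^2\le|J_1|\cdots|J_s|$. Taking $s=1$, $v_1=z$, $J_1=\operatorname{supp}(z^+)$ and $C=(-1,1)$, we obtain from Lemma 3 and ($*$) that

$$
\deg z\le\sqrt m\,D\qquad\text{for every primitive } z. \tag{3}
$$

For $s=2$ we have

$$
\omega D\le\min\{mD/2,\ (2d)^r\}. \tag{4}
$$

The first bound follows from $|J_1|+|J_2|\le m$. For the second, consider the quadratic form $\sum_iv_i^2+v(J_1)^2+v(J_2)^2$ on $V$. With respect to this form, $L$ has Gram determinant $D^2\det(I+\Gamma)\ge D^2\omega^2$. On the other hand $L$ contains $r$ independent elements of $\mathcal B$, and the form is at most $4d^2$ on each of them. So the Gram determinant is at most $(4d^2)^r$, again by Hadamard's inequality.

## 3 Degrees of distance reducing Markov bases

The argument has two parts. The degrees of the primitive moves applicable to a state cannot jump by more than a factor $2d$ (Lemma 4). An applicable primitive move of moderately large degree forces the existence of a distance reducing move of moderate degree, even if it does not itself reduce the distance (Lemma 5). Together these give (2) (Proposition 1). One further lemma is needed to obtain the exact exponent in (1) when $r$ is even (Proposition 2).

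### 3.1 Primitive moves applicable to a given state

**Lemma 4** *Let $(x,y)$ be a separated pair and let $G$ be a real number with $1\le G<\mu(x,y)$. Then there are a primitive move $g$ applicable to $x$, and primitive moves $z_1,\dots,z_l$ of degree at most $G$ with $0\le l\le2d$ and $\sum_jz_j^-\le x$, such that*

$$
G<\deg g\le d+\sum_{j=1}^l(\deg z_j-1)\le2dG .
$$

**Proof.** Call $p\in\mathcal F$ *good* if $p-x$ is a conformal sum, possibly empty, of primitive moves of degree at most $G$. The state $x$ is good. The state $y$ is not, since a summand positive at a cell of $T$ would give $\mu(x,y)\le G$. A path from $x$ to $y$ therefore contains a good state $p$ and a step $b\in\pm\mathcal B$ such that $p+b$ is not good.

Fix a decomposition of $v=p-x$ as in the definition. Let $O$ be the set of cells $i$ with $b_iv_i<0$. For $i\in O$ put $\kappa_i=\min(|b_i|,|v_i|)$, and let $\kappa=\sum_{i\in O}\kappa_i\le2d$. For each $i\in O$ select at most $\kappa_i$ summands whose $i$th entries add up to at least $\kappa_i$ in absolute value. Let $z_1,\dots,z_l$ be all the selected summands and let $v'$ be their sum. Then $l\le\kappa$ and $\sum_jz_j^-\le v^-\le x$.

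Put $w=b+v'$. The amount cancelled in this sum is exactly $\kappa_i$ at $i\in O$, and zero elsewhere. Hence

$$
\deg w=\deg b+\deg v'-\kappa\le d+\sum_{j=1}^l(\deg z_j-1)\le d+2d(G-1)\le 2dG .
$$

We claim that $p+b-x=w+(v-v')$ is a conformal sum. This is clear at cells outside $O$. Let $i\in O$. If $|b_i|\le|v_i|$, then $|v'_i|\ge|b_i|$, so $w_i$ is zero or has the sign of $v_i$. If $|b_i|>|v_i|$, then $v_i-v'_i=0$. This proves the claim.

Now decompose $w$ conformally into primitive moves. Since $p+b$ is not good, some summand $g$ has degree greater than $G$. We have $\deg g\le\deg w$, and $g$ is applicable to $x$ as a conformal summand of $p+b-x$. Q.E.D.

**Lemma 5** *Let $(x,y)$ be a separated pair and let $g$ be a primitive move applicable to $x$. Then*

$$
\mu(x,y)\le\deg g+\frac{E}{\deg g},\qquad\text{where }\ E=\tfrac43\min\{mD/2,\ (2d)^r\}.
$$

**Proof.** Let $W=\operatorname{supp}(g^+)$. If $W$ meets $T$, then $\mu(x,y)\le\deg g$. So assume $W\cap T=\emptyset$. Since $g^-\le x$, the move $g$ then vanishes on $T$. Define

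$$
\Omega=\{p\in\mathcal F\mid p_i\le x_i+g_i^+\ \text{ for all } i\notin T\}.
$$

This set contains $x$, $x+g$ and $y$. Choose $y'\in\Omega$ for which $N=y'(T)$ is positive and as small as possible. Then

$$
\mu(x,y)\le|(y'-x)^+|\le\deg g+N,
$$

so it suffices to prove $N\deg g\le E$.

Suppose not. Apply Lemma 3 with $v_1=g$, $v_2=y'-x$, $J_1=W$, $J_2=T$ and the hexagon

$$
C=\{(\alpha,\lambda)\mid |\alpha|<1,\ |\lambda|<1,\ |\alpha+\lambda|<1\}.
$$

Here $\Delta=N\deg g$ and $\operatorname{vol}(C)=3$, so the hypothesis holds by (4). We obtain a non-zero $(\alpha,\lambda)\in C$ and a move $u$. The move $u$ differs from $\alpha g+\lambda(y'-x)$ by less than $1$ in each cell, and the two vectors have equal sums over $W$ and over $T$.

If $\lambda=0$, then $u$ or $-u$ contradicts ($*$) for $g$. Changing all signs if necessary, we may thus assume $\lambda>0$. Define an integer vector $p$ and real numbers $\alpha',\lambda'$ by the following table.

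| case | $p$ | $(\alpha',\lambda')$ |
|---|---|---|
| $\alpha\ge0$ | $x+u$ | $(\alpha,\ \lambda)$ |
| $\alpha\le-\lambda$ | $x+g+u$ | $(1+\alpha,\ \lambda)$ |
| $-\lambda<\alpha<0$ | $y'-u$ | $(-\alpha,\ 1-\lambda)$ |

In every case $\alpha'\ge0$, $0<\lambda'<1$ and $\alpha'+\lambda'\le1$. Hence the point $x+\alpha'g+\lambda'(y'-x)$ lies in the triangle with vertices $x$, $x+g$, $y'$. In particular it is non-negative and satisfies the upper bounds defining $\Omega$.

All these bounds are integers, and $p$ differs from this point by less than $1$ in each cell. So $p$ satisfies them too, and $p\in\Omega$. But $p(T)=\lambda'N$ lies strictly between $0$ and $N$, contrary to the choice of $y'$. Q.E.D.

### 3.2 Some bounds on the degree

**Proposition 1** *If $A$ has a Markov basis of degree at most $d$, then the primitive moves of degree at most $\sqrt{3mdD}$ form a strongly 1-norm reducing Markov basis.*

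**Proof.** Put $G=\sqrt{mD/(3d)}$, so that the stated bound is $3dG$. If $G<1$, this bound exceeds $mD$. By (3) the set in question is then the whole Graver basis, which is strongly 1-norm reducing.

Let $G\ge1$ and let $(x,y)$ be a separated pair with $\mu(x,y)>G$. Lemma 4 gives a primitive move applicable to $x$ whose degree $t$ lies in $[G,2dG]$. Since $E\le2dG^2$, Lemma 5 gives

$$
\mu(x,y)\le t+\frac{2dG^2}{t}\le(2d+1)G\le3dG .
$$

The middle inequality holds by convexity in $t$. Now apply Lemma 1. Q.E.D.

The same argument with $E\le\frac43(2d)^r$ gives the exponent $(r+1)/2$ for $d$. To remove the extra half for even $r$, we note that a large jump in Lemma 4 requires many of the $z_j$ to be large. The next lemma takes advantage of this. From now on let

$$
k=\lceil r/2\rceil,\qquad G=(rd)^k,\qquad H=k(2^r+1).
$$

**Lemma 6** *Let $r\ge2$ and let $(x,y)$ be a separated pair. Suppose that there are primitive moves $z_1,\dots,z_H$ with $(rd)^{k-1}<\deg z_j\le G$ and $\sum_jz_j^-\le x$. Then $\mu(x,y)\le(2k+2)G$.*

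**Proof.** We first find a state near $x$ at which $k$ independent small moves can be applied simultaneously with arbitrary signs.

Divide the indices $1,\dots,H$ into $k$ groups of size $2^r+1$. Suppose that $s\le k$ and that independent moves $w_1,\dots,w_{s-1}$ of degree at most $d$ have been chosen. Let $U$ be their span. For each $j$ in the $s$th group, $z_j\notin U$ by Lemma 2. So a path from $z_j^-$ to $z_j^+$ contains a step from some state $p_j$ to $p_j+b_j$, with $b_j\in\pm\mathcal B$ and $b_j\notin U$.

Since $L/2L$ has $2^r$ elements, the group contains indices $j\ne j'$ with $b_j-b_{j'}\in2L$. Both vectors $(b_j\pm b_{j'})/2$ are moves of degree at most $d$. Their sum is $b_j$, so one of them lies outside $U$. Call it $w_s$, and put

$$
a_s=z_j^-+z_{j'}^-,\qquad c_s=p_j+p_{j'}+(b_j+b_{j'})/2 .
$$

Each of $c_s\pm w_s$ is the sum of one of $p_j,\,p_j+b_j$ and one of $p_{j'},\,p_{j'}+b_{j'}$. Thus $c_s\pm w_s\ge0$, and $c_s$ lies in the fiber of $a_s$. The sample size of this fiber is at most $2G$.

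Having done this for $s=1,\dots,k$, put $p=x+\sum_s(c_s-a_s)$. Since $\sum_sa_s\le x$, we have $p\in\mathcal F$ and

$$
\deg(p-x)\le2kG,\qquad p_i\ge\sum_{s=1}^k|(w_s)_i|\quad\text{for every cell } i. \tag{5}
$$

We now move from $p$ toward $y$. Let $N=|y|$. If $p(T)>0$ or $N\le2G$, the lemma holds. So assume $p(T)=0$ and $N>2G$. By (5), every $w_s$ vanishes on $T$.

Complete $w_1,\dots,w_k$ to a basis of $V$ by $r-k$ elements of $\mathcal B$. Write $(y-p)/N=v+v'$, with $v$ in the span of these $r-k$ moves and $v'$ in the span of the $w_s$. Lemma 2 gives an integer $q$ and a move $u$ with

$$
1\le q\le(rd)^{r-k}\le G,\qquad\deg(u-qv)<1 .
$$

By rounding coefficients, choose a move $u'$ with $u'-qv'=\sum_s\theta_sw_s$ and $|\theta_s|\le1/2$. With $\lambda=q/N<1/2$, the integer vector $p'=p+u+u'$ equals

$$
p'=\Big[(1-\lambda)p+\sum_s\theta_sw_s\Big]+\lambda y+(u-qv).
$$

The bracket is non-negative by (5). So every entry of $p'$ exceeds $-1$, and $p'\in\mathcal F$. Moreover $p'(T)>q-1\ge0$, and

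$$
\deg(p'-p)\le\lambda\deg(y-p)+kd/2+1\le q+rd\le2G .
$$

Together with (5) this proves the lemma. Q.E.D.

**Proposition 2** *If $A$ has $r$ degrees of freedom and a Markov basis of degree at most $d$, then the primitive moves of degree at most $2^r\,r\,(rd)^{\lceil r/2\rceil}$ form a strongly 1-norm reducing Markov basis.*

**Proof.** For $r=1$ the Graver basis has degree at most $d$ by Lemma 2. Let $r\ge2$ and let $(x,y)$ be a separated pair with $\mu(x,y)>G$. Take $g,z_1,\dots,z_l$ from Lemma 4.

If at least $H$ of the $z_j$ have degree greater than $(rd)^{k-1}$, Lemma 6 gives $\mu(x,y)\le(2k+2)G\le(H+2)G$. Otherwise

$$
G<\deg g\le d+2d\big((rd)^{k-1}-1\big)+(H-1)G\le HG .
$$

Since $E\le\frac43(2d)^r\le\frac43G^2$, Lemma 5 again gives $\mu(x,y)\le(H+2)G$.

Finally $H+2\le2^rr$, because $(r-k)2^r\ge2^r\ge k+2$. Now apply Lemma 1. Q.E.D.

## 4 Examples and some discussion

### 4.1 Examples

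We specify each model by listing its moves. Let $\mathcal B$ be a finite set of integer vectors, each with entries summing to zero. Consider the following two properties.

(a) The elements of $\mathcal B$ can be ordered so that each has an entry $\pm1$ in a cell where all earlier elements vanish.

(b) Any two non-negative integer vectors whose difference lies in $\mathbb Z\mathcal B$ are joined by a path of non-negative vectors with steps in $\pm\mathcal B$.

Under (a), the elements of $\mathcal B$ are independent and $\mathbb Z^m/\mathbb Z\mathcal B$ is torsion free. So $\mathbb Z\mathcal B$ is the integer kernel of an integer matrix. By adjoining the row $(1,\dots,1)$ and adding multiples of it to the other rows, we obtain a matrix $A$ as in Section 2, with $r=|\mathcal B|$. Property (b) then says that $\mathcal B$ is a Markov basis for $A$.

We verify (b) by the standard gluing argument for complete intersections (Rosales (1997), Fischer, Morris and Shapiro (1997)).

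**Lemma 7** *Partition the cells into $\mathcal I_1$ and $\mathcal I_2$. Let $\mathcal B_1,\mathcal B_2$ be possibly empty sets with property (b), supported in $\mathcal I_1,\mathcal I_2$ respectively. If $b^+$ is supported in $\mathcal I_1$ and $b^-$ in $\mathcal I_2$, then $\mathcal B_1\cup\mathcal B_2\cup\{b\}$ has property (b).*

**Proof.** Let $x-y=z_1+z_2+tb$ with $z_j\in\mathbb Z\mathcal B_j$. Exchanging $x$ and $y$ if necessary, assume $t\ge0$. Write $x_j,y_j$ for the restrictions to $\mathcal I_j$. Move from $x_1$ to $y_1+tb^+$ by $\mathcal B_1$. Then subtract $b$ a total of $t$ times. Finally move from $x_2+tb^-$ to $y_2$ by $\mathcal B_2$. Q.E.D.

Below we name cells by capital letters, and we write states as monomials and moves as binomials. The frequency of a cell $X$ is denoted by $[X]$.

**Two chains joined by a switch.** Let $d\ge2$ and $h,s\ge0$. The model $A(d,h,s)$ has the cells

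$$
X_0,\dots,X_h,\quad Y_0,\dots,Y_h,\quad Z,\ S,\ S',\quad P_i,P_i',Q_i,Q_i',R_i\quad(1\le i\le s)
$$

and the following $r=2h+2s+1$ moves of degree $d$:

$$
\begin{aligned}
\alpha_j&=X_{j-1}^d-X_jZ^{d-1}, & \beta_j&=Y_{j-1}^d-Y_jZ^{d-1} &&(1\le j\le h),\\
\sigma&=X_h^{d-1}S-Y_h^{d-1}S',\\
\pi_i&=P_i(P_i')^{d-1}-X_0R_i^{d-1}, & \rho_i&=Q_i(Q_i')^{d-1}-Y_0R_i^{d-1} &&(1\le i\le s).
\end{aligned}
$$

Chains of $d$th powers are a classical source of exponential degrees, as in the example of Masser and Philippon reported by Brownawell (1987). Here the switch $\sigma$ ensures that, in suitable fibers, the two chains are never occupied at the same time.

**Proposition 3** *Let $M=(d-1)d^h$. The moves above form the unique minimal Markov basis of $A(d,h,s)$, up to signs. Every 1-norm reducing Markov basis of this model contains at least $\binom{M+s}{s}$ moves of degree greater than $M$.*

**Proof.** Property (a) holds in the displayed order, with the cells $X_j,Y_j,S,P_i,Q_i$. For (b) use the order

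$$
\sigma,\ \alpha_h,\dots,\alpha_1,\ \beta_h,\dots,\beta_1,\ \pi_1,\rho_1,\dots,\pi_s,\rho_s .
$$

The first monomial of each move involves only cells that no earlier move uses. So Lemma 7 applies at each stage with $\mathcal B_1=\emptyset$.

The $2r$ monomials in the list are distinct and all have degree $d$. Hence the two monomials of each move make up a whole fiber, and every Markov basis contains that move up to sign.

For $n=(n_0,\dots,n_s)\in\mathbb N^{s+1}$ with sum $M$, let

$$
x_n=S\,X_0^{n_0}\prod_{i=1}^s\big(P_i(P_i')^{d-1}\big)^{n_i},\qquad
y_n=S'\,Y_0^{n_0}\prod_{i=1}^s\big(Q_i(Q_i')^{d-1}\big)^{n_i}.
$$

The moves $\pi_i$ and then $\alpha_1,\dots,\alpha_h$ take $x_n$ to $S\,X_h^{d-1}Z^{M-d+1}\prod_iR_i^{(d-1)n_i}$. We apply $\sigma$, and then the $\beta_j$ and $\rho_i$ in reverse, and arrive at $y_n$. So $(x_n,y_n)$ is a separated pair.

Every listed move preserves the two quantities

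$$
\varphi=\sum_jd^j[X_j]+\sum_i[P_i]+M[S'],\qquad
\psi=\sum_jd^j[Y_j]+\sum_i[Q_i]+M[S],
$$

and also

$$
[S]+[S'],\quad [P_i']-(d-1)[P_i],\quad [Q_i']-(d-1)[Q_i],\quad [R_i]+[P_i']+[Q_i'] .
$$

On the fiber of $x_n$ we have $\varphi=\psi=M$, and the last four quantities equal $1,0,0,(d-1)n_i$. In particular, different $n$ give different fibers.

Consider a state of this fiber. If $[S]=1$, then $[S']=0$, and $\psi=M$ forces all $[Y_j]$, $[Q_i]$ and hence $[Q_i']$ to vanish. So the state vanishes on $\operatorname{supp}(y_n)$. Otherwise $[S']=1$, and by symmetry the state vanishes on $\operatorname{supp}(x_n)$. Thus no state of the fiber meets both supports.

By Lemma 1, a move which takes $x_n$ closer to $y_n$ leads to a state that meets $\operatorname{supp}(y_n)$. That state vanishes on $\operatorname{supp}(x_n)$, so the negative part of the move is all of $x_n$. The same holds with $x_n$ and $y_n$ exchanged.

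Therefore a 1-norm reducing Markov basis contains, for each $n$, a move whose two parts lie in the fiber of $x_n$. Its degree is $|x_n|\ge M+1$, and there are $\binom{M+s}{s}$ choices of $n$. Q.E.D.

**Proposition 4** *Let $d\ge2$.*

*(i) For every $r\ge1$ there is a model with $r$ degrees of freedom, whose unique minimal Markov basis consists of $r$ moves of degree $d$, such that $\delta\ge(d-1)d^{\lceil r/2\rceil-1}+1$.*

*(ii) For every $h\ge0$, the model $A(d,h,0)$ has $m=2h+5$ cells and satisfies $\sqrt{3mdD}\le6m^{3/4}\,\delta$.*

**Proof.** (i) Let $h=\lceil r/2\rceil-1$. For odd $r$ take $A(d,h,0)$. For even $r$ add a copy of $A(d,0,0)$ on new cells. This adds one move and does not affect the fiber used in Proposition 3.

(ii) The lattice $L$ has rank $m-4$. It is the kernel of the four independent integer forms

$$
\text{sample size},\qquad [S]+[S'],\qquad\varphi,\qquad\sum_jd^j([X_j]+[Y_j]).
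$$

Their squared Euclidean norms are at most $m$, $2$, $d^{2h+2}$ and $\frac83d^{2h}$. For an integer matrix $A'$ of full row rank, the determinant of its integer kernel is $\sqrt{\det(A'A'^{\mathsf T})}$ divided by the greatest common divisor of its maximal minors. Hadamard's inequality therefore gives $D\le(4/\sqrt3)\sqrt m\,d^{2h+1}$.

Hence $3mdD\le7m^{3/2}d^{2h+2}$, while $\delta>d^{h+1}/2$ by Proposition 3. Q.E.D.

Propositions 2 and 4(i) prove (1). Proposition 4(ii) shows that the exponent $1/2$ of $D$ in (2) cannot be lowered, even if $d$ is fixed and any polynomial factor in $m$ is allowed.

**Remark 1** *The Graver basis has degree at most $(rd)^r$ by Lemma 2, and the exponent $r$ is attained. Indeed the chain $\alpha_1,\dots,\alpha_r$ alone satisfies (a) and (b). Every move of this model supported on $X_0,X_r,Z$ is an integer multiple of $X_0^{d^r}-X_rZ^{d^r-1}$, which is therefore primitive.*

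**Remark 2** *Takemura and Aoki (2004) introduced the Markov basis $\mathcal B_{\rm LDI}$ of moves that are not 1-norm reducible by a move of lower degree. Its degree is at most $\delta$, and by the proof of Proposition 3 it contains $x_n-y_n$. So its worst case degree also satisfies the bounds in (1).*

**Remark 3** *For fixed $d\ge2$, the number of moves needed for 1-norm reduction is $d^{\Theta(r^2)}$ in the worst case. For the lower bound take $s=h\ge1$. Then $r=4h+1$ moves connect all fibers, while 1-norm reduction needs at least $d^{h^2}/h^h$ moves. Other values of $r$ are obtained by adding copies of $A(d,0,0)$. For the upper bound, delete the cells that occur in no move. Then $m\le2dr$, and $D\le(\sqrt2\,d)^r$ by Hadamard's inequality. A move is determined by $r$ suitable coordinates, so at most $(2\delta_s+1)^r$ moves have degree at most $\delta_s$. Now use (2).*

**Reduction in several steps.** Section 4.2 of Takemura and Aoki (2004) asks for the least number of steps in which a given Markov basis can always reduce the 1-norm. We give a lower bound which holds even if both states are allowed to move.

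**Proposition 5** *For $d\ge2$ and $h\ge1$ there is a model with $4h+12$ cells, whose unique minimal Markov basis $\mathcal B$ has degree $d$, with the following property. For some separated pair $(x,y)$, applying fewer than $d^h$ moves of $\mathcal B$ to each of $x$ and $y$ cannot decrease their distance.*

**Proof.** Take two copies of $A(d,h,0)$ on disjoint cells, and mark the second copy with bars. Add two cells $R,\bar R$ and the move

$$
\tau=Y_0^{d-1}R-\bar Y_0^{d-1}\bar R .
$$

Property (a) holds with $\tau$ placed last, and (b) follows from Lemma 7. The monomials of all the moves are again distinct and of degree $d$. So these moves form the unique minimal Markov basis.

With $M=(d-1)d^h$, let

$$
x=X_0^M\,S\,R^{d^h}\,\bar S',\qquad y=\bar X_0^M\,\bar S\,\bar R^{d^h}\,S' .
$$

The first copy turns $X_0^MS$ into $Y_0^MS'$. Then $d^h$ applications of $\tau$ turn $Y_0^MR^{d^h}$ into $\bar Y_0^M\bar R^{d^h}$. Finally the second copy turns $\bar Y_0^M\bar S'$ into $\bar X_0^M\bar S$. So $(x,y)$ is a separated pair.

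Let $J=\{X_0,\dots,X_h,Z,S,R,\bar S'\}$. At a state supported in $J$, only the moves $\alpha_j$ and $\sigma$ can be used, and the $\alpha_j$ keep the support in $J$. So a path from $x$ stays supported in $J$ until it first uses $\sigma$.

Up to that moment $\sum_jd^j[X_j]=M$. The move $\sigma$ requires $[X_h]\ge d-1$, which then forces $\sum_j[X_j]=d-1$. This last sum starts at $M$ and changes by $d-1$ in each step. Hence at least $d^h-1$ steps precede the first use of $\sigma$.

Thus every state reached from $x$ in fewer than $d^h$ steps is supported in $J$. By symmetry, every state reached from $y$ in fewer than $d^h$ steps is supported in $\{\bar X_0,\dots,\bar X_h,\bar Z,\bar S,\bar R,S'\}$. The two sets are disjoint, so the distance remains $2|x|$. Q.E.D.

For $d=2$ the required number of steps is exponential in the number of cells. For $h=1$ and growing $d$ it is unbounded on 16 cells.

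### 4.2 Some discussions

For each fixed $r$, the bounds (1) determine the order of the worst case degree as a function of $d$. For fixed $d$ and growing $r$ they leave a gap, which (2) narrows but does not close.

Consider $d=2$. After deleting unused cells we have $m\le4r$. Also $D\le6^{r/2}$, because a primitive move of degree at most two has squared Euclidean norm at most $6$. Propositions 1 and 4 then give

$$
2^{r/2-1}<\max\delta\le\max\delta_s\le\sqrt{24r}\;6^{r/4}.
$$

The base of the exponential growth thus lies between $\sqrt2\approx1.414$ and $6^{1/4}\approx1.565$, whereas the Graver basis can have degree $2^r$. We do not know whether $\sqrt2$ is the true value.

Proposition 5 is only a lower bound, and we have not determined the worst case number of steps. Our examples were also built for the purpose and are not standard models for contingency tables. It would be interesting to know how large $\delta$ can be for hierarchical models with a Markov basis of bounded degree.
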